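# Copula estimation from local spacings in nonparametric median regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $Y=m(X)+\varepsilon$, where $m$ is the conditional median and the copula of $(\varepsilon,X)$ belongs to a parametric family $\{\mathcal C_\theta\}$. Braekers and Van Keilegom (2009) proved that a residual-based pseudo-likelihood estimator of $\theta$ is asymptotically normal when the conditional distribution function of $Y$ is twice continuously differentiable. We propose an estimator built from spacings of responses with neighbouring covariates. It does not estimate $m$.

Suppose that the copula family is sufficiently smooth and has a positive density off finitely many lines, that $\theta$ is identifiable, and that a rank condition holds. Then the estimator is root-$n$ consistent and asymptotically normal for an arbitrary error distribution, any continuous covariate distribution, and any $m$ of finite $q$-variation with $q<2$. If the error has a square integrable density, $q<4$ suffices. If moreover the logarithm of the copula density is Lipschitz, and the error quantiles at the exceptional levels are unique, the estimator attains the semiparametric efficiency bound. An example with normal errors shows that the smoothness threshold on $m$ is sharp for uniformly efficient estimation. Another shows that the gain over pseudo-likelihood can be arbitrarily large.

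**Keywords:** Copulas; $L$-statistics; Median regression; Nonparametric regression; Semiparametric efficiency; Spacings.

**MSC2020 Classification:** Primary: 62G08. Secondary: 62G20, 62G30, 62H05.

## 1 Introduction

Let a response $Y$ and a real covariate $X$ satisfy

$$Y=m(X)+\varepsilon,\qquad P(\varepsilon\le e,\,X\le x)=\mathcal C_{\theta_0}(F(e),F_X(x)). \tag{1.1}$$

The function $m$, the marginals $F$ and $F_X$, and the parameter $\theta_0\in\Theta\subset\mathbb R^d$ are unknown. Write $G_\theta(u,v)=\partial_v\mathcal C_\theta(u,v)$ and $Q(u)=\inf\{y:F(y)\ge u\}$. The restrictions

$$G_\theta(1/2,v)=1/2,\qquad Q(1/2)=0 \tag{1.2}$$

make $m(x)$ the lower median of the conditional distribution

$$F(y|x)=G_{\theta_0}\big(F(y-m(x)),F_X(x)\big). \tag{1.3}$$

Our aim is to estimate $\theta_0$ as precisely as possible, under weak conditions on $m$, $F$ and $F_X$.

This model is due to Braekers and Van Keilegom (2009), hereafter BVK. They estimate $m$ by a kernel median and apply the pseudo-likelihood method of Genest, Ghoudi and Rivest (1995) to the residuals. Their main result, Theorem 3.1, gives asymptotic normality. It requires $F(y|x)$ to be twice continuously differentiable in both arguments, and $X$ to have a smooth density bounded away from zero. Its variance formula divides by the conditional density at the median, and efficiency is not addressed.

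The later work on residual-based copula estimation that we know of mostly treats the copula between the errors of several regressions. See Neumeyer, Omelka and Hudecová (2019), Omelka, Hudecová and Neumeyer (2021) and Zhao, Gijbels and Van Keilegom (2022). There the errors are independent of the covariates, and under regularity conditions the first step has no effect on the limit. This is not so in (1.1). Sheikhi, Arad and Mesiar (2022) consider copula dependence in regression for diagnostic purposes. For directly observed data, Chen, Fan and Tsyrennikov (2006) give efficient estimators when the marginal densities are smooth, and Nasri and Rémillard (2023) prove asymptotic normality of pseudo-likelihood estimators when the marginals may have atoms. We know of no earlier efficient estimator in model (1.1).

Our starting point is an identity. Let $G_\theta^{-1}(\cdot,v)$ be the inverse of $G_\theta(\cdot,v)$, and let $a$ be continuous with compact support in $(0,1)$. By (1.3) and translation invariance,

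$$\int_{\mathbb R}a\Big(G_{\theta_0}^{-1}\big(F(y|x),F_X(x)\big)\Big)\,dy=\int_{\mathbb R}a(F(y))\,dy. \tag{1.4}$$

The right side does not depend on $x$. Contrasts between covariate values therefore give equations for $\theta_0$ from which both $m$ and $F$ have disappeared. We prove three results.

1. Under smoothness, identifiability and rank conditions on the copula family, these equations give an asymptotically normal estimator (Theorem 3.1). The error needs neither a density nor moments, and $F_X$ need only be continuous. The function $m$ may jump. If the error has a square integrable density and the copula is smooth enough, any Hölder exponent above $1/4$ on a bounded interval suffices for $m$.

2. If the log copula density is Lipschitz, and the error quantiles are unique at the finitely many levels where the copula may be nonsmooth, the equations carry all the information about $\theta_0$ (Theorem 3.2). The same estimator is then efficient whether $F$ is smooth, discrete or singular.

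3. For normal errors at the independence copula, under a nondegeneracy condition, no efficient estimator is asymptotically centred uniformly over the Hölder ball of exponent $1/4$ (Theorem 3.3).

Several of our tools are borrowed. Efficient estimation by $L$-statistics appears in Chernoff, Gastwirth and Johns (1967). Models defined by $L$-moment conditions are studied by Broniatowski and Decurninge (2016), and Alvarez, Chiann and Morettin (2025) obtain parametric efficiency from a growing number of $L$-moments. We regularize the weight matrix as in Carrasco and Florens (2000). The bias correction is the classical Taylor series correction; see Withers (1987) and Jiao and Han (2020). Removing a regression function by local differences is standard in variance estimation, where the exponent $1/4$ and lower bounds based on random bumps also occur (Wang, Brown, Cai and Levine, 2008; Shen, Gao, Witten and Han, 2020).

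Section 2 defines the estimator and Section 3 states its asymptotic properties. Section 4 contains examples and a comparison with pseudo-likelihood. The proofs are in the Appendix.

## 2 The proposed estimator

Let $(X_i,Y_i)$, $i=1,\dots,n$, be i.i.d. observations from (1.1)–(1.2). Let $\mathcal U$ be $(0,1)$ with finitely many points, possibly none, removed. The copula will be assumed smooth on $\mathcal U^2$.

We first choose test functions. Call a countable family of nonzero functions in $C_c^\infty(\mathcal U)$, each with integral zero, *total* if the only signed Radon measures on $\mathcal U$ that annihilate it are the constant multiples of Lebesgue measure. For example, take those rational translates and dilates of a smooth compactly supported probability density that are supported in $\mathcal U$, and form their nonzero differences.

Let $(a_j',b_j)$, $j\ge1$, list all ordered pairs from a total family, and let $a_j(u)=\int_0^ua_j'$. Define

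$$\Phi_{j\theta}(p,v)=a_j\big(G_\theta^{-1}(p,v)\big)\,b_j(v),\qquad M_j(\theta)=\int_0^1\!\!\int_{\mathbb R}\Phi_{j\theta}\big(G_{\theta_0}(F(y),v),v\big)\,dy\,dv .$$

Since $\int b_j=0$, we have $M_j(\theta_0)=0$.

To estimate $M_j$, sort the sample by $X$ and cut it into $\lfloor n/k\rfloor$ consecutive blocks of size $k$. Let $\hat F_t$ be the empirical distribution function of the responses in block $t$, and put $v_t=(t-\frac12)k/n$.

Substituting $\hat F_t$ into $\Phi_{j\theta}$ creates a bias, which we reduce as follows. If $kZ$ is binomial with parameters $(k,p)$, then for $l\ge2$

$$E(Z-p)^l=\sum_{l/2\le i<l}P_{li}(p)k^{-i}$$

for polynomials $P_{li}$ that do not depend on $k$. For an integer $r\ge1$, set

$$\mathcal L_i\phi=\sum_{l=i+1}^{2i}\frac{P_{li}\,\phi^{(l)}}{l!},\qquad \mathcal D_0\phi=\phi,\qquad \mathcal D_i=-\sum_{l=1}^i\mathcal L_l\mathcal D_{i-l},\qquad \phi^{[k]}=\sum_{i=0}^{r-1}k^{-i}\mathcal D_i\phi .$$

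Thus $\phi^{[k]}=\phi$ for $r=1$, and $\phi^{[k]}=\phi-p(1-p)\phi''/(2k)$ for $r=2$. Applying this operation in the variable $p$, define

$$\hat M_j(\theta)=\frac kn\sum_t\int_{\mathbb R}\Phi_{j\theta}^{[k]}\big(\hat F_t(y),v_t\big)\,dy. \tag{2.1}$$

Each integral is a weighted sum of the $k-1$ spacings between the ordered responses of one block.

We use the first $J$ equations, with $J$ chosen below. Symbols without the index $j$ denote the corresponding $J$-vectors. Let $\tilde\theta$ minimize $\|\hat M(\theta)\|$ over $\Theta$.

To weight the equations, let $c_\theta=\partial_uG_\theta$ be the copula density and put $w_{j\theta}(u,v)=a_j'(u)b_j(v)/c_\theta(u,v)$. This function, and any product containing it, is taken to be zero outside $\mathcal U^2$. Define the covariance kernel

$$\begin{aligned}
\sigma_\theta(u,u')={}&\int_0^1w_\theta(u,v)w_\theta(u',v)^\top\big\{G_\theta(u\wedge u',v)-G_\theta(u,v)G_\theta(u',v)\big\}\,dv\\
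&+\int_0^1\!\!\int_0^1(w_\theta\,\partial_vG_\theta)(u,v)\,(w_\theta\,\partial_vG_\theta)(u',v')^\top(v\wedge v'-vv')\,dv\,dv' .
\end{aligned}$$

Let $\mathcal U_\delta$ be the set of points at distance at least $\delta$ from $\mathbb R\setminus\mathcal U$. Choose $\delta=\delta_J>0$ so that $a_j'$ and $b_j$ are supported in $\mathcal U_{2\delta}$ for $j\le J$. Let $\hat\Sigma$ be the average, over the blocks with $v_t\in\mathcal U_{2\delta}$, of the nonnegative definite matrices

$$\iint\sigma_{\tilde\theta}\Big(G_{\tilde\theta}^{-1}(\hat F_t(y),v_t),\,G_{\tilde\theta}^{-1}(\hat F_t(y'),v_t)\Big)\,dy\,dy' .$$

With $\hat D=\partial_\theta\hat M(\tilde\theta)$, $\lambda_n=1/\log n$ and $\hat W=(\hat\Sigma+\lambda_n\mathrm{Id})^{-1}$, the estimator is

$$\hat\theta=\tilde\theta-(\hat D^\top\hat W\hat D)^{-1}\hat D^\top\hat W\hat M(\tilde\theta). \tag{2.2}$$

If this expression is undefined, set $\hat\theta=\tilde\theta$.

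It remains to choose $J$. Fix a nondecreasing sequence $K_J\ge\max(J,1/\delta_J)$ such that $K_J$ bounds

- the derivatives of order at most $2r$ of $a_j$ and $b_j$, for $j\le J$;
- the first derivatives of $G_\theta(u,v)$ on $\Theta\times\mathcal U\times\mathcal U_{\delta_J}$;
- $1/c_\theta$ and the derivatives of order at most $2r$ of $G_\theta(u,v)$ on $\Theta\times\mathcal U_{\delta_J}^2$.

These numbers depend only on known functions. Set aside a pilot sample of size $\lceil n^{1/2}\rceil$, and continue to write $n$ for the number of remaining observations. Let $\hat\pi$ be the proportion of pilot responses with $|Y|>\log n$. We take

$$J=\max\{j:\ K_j\le\log n,\ K_j^3\hat\pi\le1/4\}, \tag{2.3}$$

with $J=1$ if the set is empty.

**Remark 2.1.** The pilot sample only guards against arbitrarily heavy tails, and its size is asymptotically negligible. The logarithmic tuning is designed to cover all $F$ at once. We make no claim about its finite sample performance.

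## 3 Asymptotic properties

We may write $\varepsilon=Q(U)$ and $V=F_X(X)$ with $(U,V)\sim\mathcal C_{\theta_0}$. We drop the subscript $\theta$ when $\theta=\theta_0$, and put

$$\dot G=\partial_\theta G_\theta|_{\theta_0},\qquad S=\partial_\theta\log c_\theta|_{\theta_0}.$$

We also write $S$ for $S(U,V)$. Let $\nu$ be the Stieltjes measure of $Q$ on $(0,1)$. Thus $\int\phi\,d\nu=\int\phi(F(y))\,dy$ when $\phi(0)=\phi(1)=0$. Define

$$\Gamma_j(v)=\int_0^v\!\!\int(w_j\,\partial_vG)(u,z)\,\nu(du)\,dz$$

and the bounded centred random variables

$$\xi_j(\varepsilon,V)=\int w_j(F(y),V)\big\{I(\varepsilon\le y)-G(F(y),V)\big\}\,dy+\Gamma_j(V)-E\Gamma_j(V). \tag{3.1}$$

Let $\mathcal H$ be their closed linear span in $L^2$. Let $S^*=S^*(\varepsilon,V)$ be the componentwise projection of $S$ on $\mathcal H$, and let $\mathcal I=E[S^*S^{*\top}]$. Finally, put

$$\omega(z)=\int\{F(y+z)-F(y)\}^2\,dy .$$

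We use the following conditions, in which $\rho\in(1/2,2]$ and $L<\infty$ are constants.

**(A1)** (i) $F_X$ is continuous, $\Theta$ is compact, and $\theta_0$ is an interior point of $\Theta$.

(ii) $k=\lceil n^\kappa\rceil$, where $1/(2r)<\kappa<1-1/(2\rho)$.

**(A2)** (i) The family is defined on an open set $\Theta'\supset\Theta$. For $v\in\mathcal U$, the function $G_\theta(\cdot,v)$ increases continuously from $0$ to $1$ and satisfies (1.2). On $\Theta'\times\mathcal U^2$, $G_\theta(u,v)$ is $2r$ times continuously differentiable and $c_\theta>0$. The first derivatives of $G_\theta(u,v)$ are bounded as $u$ ranges over $\mathcal U$ and $(\theta,v)$ over any compact subset of $\Theta'\times\mathcal U$.

(ii) $E\|S\|^2<\infty$, and $\dot G(u,v)=\int_0^u(Sc)(t,v)\,dt$ for $u\in\mathcal U\cup\{1/2,1\}$ and $v\in\mathcal U$.

**(A3)** $\sup|m|\le L$ and, with $(X',V')$ an independent copy of $(X,V)$,

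$$E\big[\omega\big(m(X)-m(X')\big)\,I(|V-V'|\le t)\big]\le Lt^{1+\rho}\qquad\text{for all }t>0 .$$

**(A4)** (i) If $\theta\in\Theta$ and $\mathcal C_\theta(F(y),v)=\mathcal C_{\theta_0}(F(y),v)$ for all $y$ and $v$, then $\theta=\theta_0$.

(ii) $\mathcal I$ is nonsingular.

**(A5)** (i) $\log c_\theta(u,v)$ extends to a Lipschitz function on $\mathcal N\times[0,1]^2$, for some neighbourhood $\mathcal N$ of $\theta_0$.

(ii) $Q$ is continuous at the points of $(0,1)\setminus\mathcal U$, if there are any.

**Theorem 3.1** *Assume (A1)–(A4). Then*

$$n^{1/2}(\hat\theta-\theta_0)=n^{-1/2}\sum_{i=1}^n\mathcal I^{-1}S^*(\varepsilon_i,V_i)+o_P(1). \tag{3.2}$$

*Hence $n^{1/2}(\hat\theta-\theta_0)\xrightarrow{d}N(0,\mathcal I^{-1})$. Moreover, $\hat D^\top\hat W\hat D\to\mathcal I$ in probability. For fixed $\theta_0$, $F$ and $F_X$, these statements hold uniformly over all $m$ that satisfy (A3) with given $L$ and $\rho$.*

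For efficiency we use the submodels

$$\theta_\tau=\theta_0+\tau h,\quad F_\tau=F+\tau A\circ F,\quad F_{X,\tau}=F_X+\tau B\circ F_X,\quad m_\tau=m-\tau\beta\circ F_X, \tag{3.3}$$

where $h\in\mathbb R^d$ and $A,B,\beta\in C_c^\infty(0,1)$. A constant is moved from the error to $m_\tau$ to restore (1.2), which does not change the law of the data. We say that $F$ has finite Fisher information if it has an absolutely continuous density $f$ with $\int f'^2/f<\infty$. Otherwise we take $\beta=0$ in (3.3). Regularity and efficiency refer to these submodels.

**Theorem 3.2** *Assume (A1)–(A3) and (A5). Then the submodels (3.3) are differentiable in quadratic mean, $S^*$ is the efficient score for $\theta$, and $\mathcal I$ is the efficient information.*

*If (A4) also holds, then $\hat\theta$ is regular, and the limit law of every regular estimator is the convolution of $N(0,\mathcal I^{-1})$ with a probability measure. Thus $\hat\theta$ is efficient. If $F$ does not have finite Fisher information, the same bound applies when $m$ is known up to an additive constant.*

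The next result concerns the restriction $\rho>1/2$. Let $\mathcal M_1(s)$ and $\mathcal M_\infty(s)$ consist of the functions $m:[0,1]\to[-1,1]$ that satisfy, respectively,

$$\int_0^{1-t}|m(x+t)-m(x)|\,dx\le t^s\quad(0<t<1),\qquad |m(x)-m(x')|\le|x-x'|^s .$$

**Theorem 3.3** *Let $X$ be uniform on $[0,1]$, let $\varepsilon$ be standard normal, and let $\mathcal C_{\theta_0}$ be the independence copula. Assume (A1)(i), (A2), (A4) and (A5), and suppose that $E[S\varepsilon^2|V]$ is not almost surely zero. Let $T_n$ be any estimator that has the efficient expansion (3.2) when $m=0$.*

*Then, for $\mathcal M=\mathcal M_1(1/2)$ and for $\mathcal M=\mathcal M_\infty(1/4)$, there are $m_n\in\mathcal M$ and $h\in\mathbb R^d$ such that*

$$\liminf_{n\to\infty}P_{m_n}\big(h^\top(T_n-\theta_0)>0\big)>1/2 .$$

The rank condition (A4)(ii) can be checked without computing $S^*$.

**Proposition 3.1** *Assume (A2), $E[S|U]=0$, and $\liminf_{u\to1/2}c(u,v)>0$ for each $v\in\mathcal U$. Then $\mathcal I$ is nonsingular provided that*

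*(a) $F$ does not have a density that is continuous at $0$ and vanishes there, and*

*(b) there is no $h\ne0$ for which $h^\top\dot G=0$ almost everywhere on $\mathcal U^2$ with respect to $\nu(du)\,dv$.*

*For continuous $F$, condition (b) is equivalent to nonsingularity of $E[SS^\top]$.*

**Remark 3.1.** For every $F$ we have $\omega(z)\le|z|$. If $F$ has a square integrable density $f$, then also $\omega(z)\le z^2\int f^2$. Put $\alpha=1$ in the first case and $\alpha=2$ in the second, and let $\mu=m\circ F_X^{-1}$. A bounded $m$ satisfies (A3) whenever

$$\int_0^{1-t}|\mu(v+t)-\mu(v)|^\alpha\,dv=O(t^\rho).$$

Suppose $m$ has finite $q$-variation, that is, $\sum_i|m(x_{i+1})-m(x_i)|^q$ is bounded over increasing sequences. Then $\int_0^{1-t}|\mu(v+t)-\mu(v)|^qdv=O(t)$ for every $F_X$. By Hölder's inequality, (A3) holds with $\rho=\alpha/q$ when $\alpha\le q<2\alpha$. Smaller $q$ are included, since finite $q$-variation persists when $q$ increases. On a bounded interval this covers Hölder exponents above $1/2$ for every $F$, and above $1/4$ for square integrable $f$.

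Condition (A1)(ii) can be met exactly when $r>\rho/(2\rho-1)$. If $\mu$ is Lipschitz and $f$ is bounded, as in the setting of BVK, then $\rho=2$ and $r=1$ suffices.

**Remark 3.2.** In the setting of Theorem 3.3, suppose that (A2) holds for every $r$. With suitable $r$ and $\kappa$, Theorem 3.1 gives (3.2) uniformly over $\mathcal M_1(s)$ for any $s>1/2$, and over $\mathcal M_\infty(s)$ for any $s>1/4$. Both thresholds are therefore exact. An example is

$$c_\theta(u,v)=1+\theta(6u^2-6u+1)(2v-1),\qquad|\theta|\le1/2,\quad\theta_0=0 .$$

Here $E[S\varepsilon^2|V]$ is not zero, because $6U^2-6U+1$ is a centred, strictly increasing function of $|\varepsilon|$.

**Remark 3.3.** Theorem 3.1 allows copula densities that jump, or that are unbounded at the corners. We do not prove efficiency in those cases. Also, our conditions on the copula do not literally contain those of BVK, whose condition on the score permits finitely many exceptional values of $\theta$.

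## 4 Examples

BVK (Section 4) transform standard copulas so that (1.2) holds. Consider their first three constructions, applied to the Frank or Plackett family. The resulting $G_\theta$ is infinitely differentiable, with positive derivative in $u$, on each of $[0,\frac12]\times[0,1]$ and $[\frac12,1]\times[0,1]$. Hence (A2) holds for every $r$, with $\mathcal U=(0,1)\setminus\{\frac12\}$.

The density of the first construction is symmetric about $u=\frac12$, so it satisfies (A5)(i). Condition (A5)(ii) then only asks that the median be unique. Away from independence, the densities of the second and third constructions jump at $u=\frac12$, by a factor that depends on $v$. The theorem of BVK does not cover them, and Table 1 of that paper reports large biases. Theorem 3.1 applies to them, subject to (A1), (A3) and (A4).

We next compare the two estimators in a model where both theories apply. Let $X$ be uniform, let $m$ be smooth, and take

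$$c_\theta(u,v)=1+\theta\varphi(u)\chi(v),\qquad\varphi(u)=\sqrt2\sin4\pi u,\qquad\chi(v)=\sqrt2\cos\pi v,$$

with $|\theta|\le1/4$ and $\theta_0=0$. For $\eta>0$, let $F$ solve $F'=g(F)$ with $F(0)=1/2$, where

$$g(u)=\sin^42\pi u+\eta\sin^2\pi u .$$

Then $f(0)=\eta$ and $g'(u)=2\pi\sin4\pi u-\pi\sin8\pi u+\eta\pi\sin2\pi u$. Hence $\int\varphi g'=\sqrt2\,\pi$ and $\int g'^2=\pi^2(5+\eta^2)/2$.

By Theorem 3.1 of BVK, the pseudo-likelihood estimator has asymptotic variance

$$\operatorname{Var}\Big[\chi(V)\Big\{\varphi(U)-\frac{\sqrt2\,\pi}{\eta}\big(I(U\le\tfrac12)-\tfrac12\big)\Big\}\Big]=1+\frac{\pi^2}{2\eta^2}.$$

The nuisance scores found in the proof of Theorem 3.2 are here $A'(U)+B'(V)+\beta(V)g'(U)$. Therefore

$$S^*=\chi(V)\Big\{\varphi(U)-g'(U)\frac{\int\varphi g'}{\int g'^2}\Big\},\qquad\mathcal I^{-1}=1+\frac4{1+\eta^2}.$$

At $\eta=1$ the two variances are about $5.93$ and $3$. As $\eta\downarrow0$, the first diverges and the second stays below $5$.

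## Appendix: Proofs

**Lemma A.1** *Let $\bar Z$ be the mean of independent Bernoulli variables with parameters $p_1,\dots,p_k$. Put $\bar p=k^{-1}\sum p_i$ and $\Delta=k^{-1}\sum(p_i-\bar p)^2$. For $\phi\in C^{2r}[0,1]$,*

$$|E\phi^{[k]}(\bar Z)-\phi(\bar p)|\le C_r\|\phi\|_{C^{2r}}(k^{-r}+\Delta).$$

**Proof.** Suppose first that all $p_i$ equal $p$, and let $\mathcal L_0$ be the identity. Taylor's formula gives, for $\psi\in C^{2s}$,

$$E\psi(\bar Z)=\sum_{l<s}k^{-l}\mathcal L_l\psi(p)+O(k^{-s}\|\psi\|_{C^{2s}}).$$

The operator $\mathcal D_i$ has polynomial coefficients and order at most $2i$. Apply the display to $\psi=\mathcal D_i\phi$ with $s=r-i$. The recursion defining $\mathcal D_i$ cancels the powers $k^{-1},\dots,k^{-(r-1)}$, which proves the claim in this case.

In general, $e(p_1,\dots,p_k)=E\phi^{[k]}(\bar Z)$ is symmetric and affine in each variable. Its mixed second derivatives are expected second differences of $\phi^{[k]}$ with step $1/k$, so they are $O(k^{-2}\|\phi\|_{C^{2r}})$. Expand $e$ at $(\bar p,\dots,\bar p)$. The linear term vanishes by symmetry. The remainder is $O(\|\phi\|_{C^{2r}}\Delta)$, since $k^{-2}(\sum|p_i-\bar p|)^2\le\Delta$. $\square$

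Call an integer $J$ *admissible* at sample size $n$ if

$$K_J\le\log n,\qquad K_J^3\,P(|Y|>\log n)\le1/2 .$$

We write $\tilde O$ and $\tilde O_P$ for $O$ and $O_P$ up to a fixed power of $\log n$. The bounds below depend on $m$ only through $L$ and $\rho$, so $m$ may vary with $n$. Put

$$\gamma=\min\{\kappa/2,\ 1/4,\ r\kappa-1/2,\ (1-\kappa)\rho-1/2\}>0,\qquad\Sigma=E[\xi\xi^\top].$$

**Lemma A.2** *Assume (A1)–(A3), and let $J=J_n$ be deterministic and admissible. Then:*

*(i) $\sup_\Theta\{\|\hat M-M\|+\|\partial_\theta\hat M-\partial_\theta M\|\}=\tilde O_P(n^{-\gamma})$ and $\sup_\Theta\|\partial_\theta^2\hat M\|=\tilde O_P(1)$.*

*(ii) $\hat M(\theta_0)=n^{-1}\sum_i\xi(\varepsilon_i,V_i)+\tilde O_P(n^{-1/2-\gamma})$.*

*(iii) If $\tilde\theta-\theta_0=\tilde O_P(n^{-\gamma})$, then $\hat\Sigma-\Sigma=\tilde O_P(n^{-\gamma})$.*

**Proof.** Write $K=K_J$. All deterministic and moment bounds below are uniform in $j\le J\le\log n$. We may therefore treat one component at a time and omit $j$.

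*Step 1: smoothness and support.* By (A2), $G_\theta^{-1}(p,v)$ is jointly continuous. Where it lies in the support of $a'$, and $v$ lies in the support of $b$, the implicit function theorem bounds its derivatives up to order $2r$ by a polynomial in $K$. Elsewhere, $\Phi_\theta(p,v)$ is locally a constant times $b(v)$. Hence the derivatives of $\Phi_\theta(p,v)$ up to order $2r$ are $\tilde O(1)$ on $\Theta\times[0,1]^2$. The derivatives of $\Phi_\theta^{[k]}-\Phi_\theta$ up to order two are then $\tilde O(1/k)$.

If $u$ is in the support of $a$, there are points $u_1\le u\le u_2$ with $u_1,u_2\in\mathcal U_{2\delta}$. For $v\in\mathcal U_\delta$ we have $c_\theta(\cdot,v)\ge1/K$ on $[u_1-\delta,u_1]$ and on $[u_2,u_2+\delta]$. Thus

$$K^{-2}\le G_\theta(u,v)\le1-K^{-2}. \tag{A.1}$$

So $\Phi_\theta$ and its derivatives vanish for $p\notin[K^{-2},1-K^{-2}]$.

*Step 2: the design.* Relabel the sample so that $V_1<\dots<V_n$. Put $z_i=(i-\frac12)/n$ and $m_i=m(X_i)$. Given the covariates, the $Y_i$ are independent with distribution functions

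$$p_i(y)=G(F(y-m_i),V_i).$$

With probability tending to one,

$$\max_i|V_i-z_i|\le n^{-1/2}\log n,\qquad\max_i(V_{i+k-1}-V_i)\le2k/n. \tag{A.2}$$

The first bound is the Dvoretzky–Kiefer–Wolfowitz inequality. For the second, each difference exceeds $2k/n$ with probability at most $P(\mathrm{Bin}(n,2k/n)\le k)\le e^{-k/4}$. We work on the event (A.2).

Call block $t$ *active* if $v_t\in\mathcal U_{3\delta/2}$. For large $n$ and $i$ in an active block, $V_i$, $z_i$ and $v_t$ lie in the same component of $\mathcal U_\delta$. For any other $i$, including those left over after blocking, the segment from $z_i$ to $V_i$ misses $\mathcal U_{2\delta}$. For such $i$,

$$b(z_i)=0,\qquad w(\cdot,V_i)=0,\qquad\Gamma(V_i)=\Gamma(z_i). \tag{A.3}$$

Only active blocks contribute to $\hat M$ and $\hat\Sigma$, and sums over $t$ now refer to them.

Let $R=2\log n$. By admissibility and $|m|\le L$, for large $n$ both $F(-R+L)$ and $1-F(R-L)$ are at most $K^{-3}/2$. In active blocks, $p_i(-R)$ and $1-p_i(R)$ are therefore at most $K^{-2}/2$. By Hoeffding's inequality, outside an event of probability at most $2n\exp(-kK^{-4}/2)$, all active blocks satisfy

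$$\hat F_t(-R)<K^{-2},\qquad\hat F_t(R)>1-K^{-2}.$$

By (A.1), $\hat M$ and $\hat\Sigma$ thus agree, with probability tending to one, with the versions in which $y$ and $y'$ range over $[-R,R]$. We use those versions from now on. The corresponding integrals with $\hat F_t(y)$ replaced by $G(F(y-z),v)$, where $|z|\le L$ and $v\in\mathcal U_\delta$, are unchanged by this restriction. Also $\nu(\mathcal U_\delta)\le2R$.

*Step 3: variation within blocks.* Let $\bar p_t(y)$ and $\Delta_t(y)$ be the mean and variance of the numbers $p_i(y)$ in block $t$. For two indices in that block,

$$|p_i(y)-p_{i'}(y)|\le K|F(y-m_i)-F(y-m_{i'})|+2Kk/n .$$

Since $\Delta_t=(2k^2)^{-1}\sum_{i,i'}(p_i-p_{i'})^2$, we obtain

$$\bar\Delta:=\frac kn\sum_t\int_{-R}^R\Delta_t\,dy=\tilde O\Big(\frac{k^2}{n^2}+\frac1{nk}\sum_{i\ne i'}\omega(m_i-m_{i'})\,I\big(|V_i-V_{i'}|\le2k/n\big)\Big).$$

The last sum runs over the whole sample and does not depend on the labelling. By (A3), its expectation is at most $n^2L(2k/n)^{1+\rho}$. Since $\rho\le2$,

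$$\bar\Delta+(k/n)^2=\tilde O_P\big((k/n)^\rho\big)=\tilde O_P(n^{-1/2-\gamma}). \tag{A.4}$$

The conditional variance of $\hat F_t(y)$ is at most $1/k$. Writing $i\in t$ for the indices of block $t$, it follows that

$$\frac1n\sum_t\sum_{i\in t}\int_{-R}^R|\hat F_t-p_i|\,dy=\tilde O_P(k^{-1/2}+\bar\Delta^{1/2})=\tilde O_P(n^{-\gamma}). \tag{A.5}$$

*Step 4: proof of (i) and (iii).* Let $\Psi$ be $\Phi_\theta$ or one of its first derivatives in $\theta$. For $i\in t$, uniformly in $\theta$,

$$\Psi^{[k]}(\hat F_t(y),v_t)=\Psi\big(G(F(y-m_i),z_i),z_i\big)+\tilde O\big(n^{-\gamma}+|\hat F_t(y)-p_i(y)|\big).$$

Integration in $y$ removes $m_i$ from the first term on the right. The result is a function of $z_i$ with Lipschitz constant $\tilde O(1)$, whose integral over $[0,1]$ is $M(\theta)$ or its derivative. Averaging over $i$ and using (A.5) proves the first part of (i). The second part follows from Step 1.

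For (iii), consider $\sigma_\theta(G_\theta^{-1}(p,v),G_\theta^{-1}(p',v))$. It vanishes unless both arguments of $\sigma_\theta$ lie in $\mathcal U_{2\delta}$. As in Step 1, it is Lipschitz in $(\theta,p,p',v)$ with constant $\tilde O(1)$, for $\theta$ in a ball around $\theta_0$ and $v$ in a component of $\mathcal U_\delta$.

The integral in (3.1) has conditional mean zero given $V$, so it is uncorrelated with $\Gamma(V)$. Fubini's theorem then gives, for every $i$,

$$\Sigma=\iint\sigma(F(y),F(y'))\,dy\,dy'=\iint\sigma\big(G^{-1}(p_i(y),V_i),G^{-1}(p_i(y'),V_i)\big)\,dy\,dy' .$$

The blocks used in $\hat\Sigma$ contain a fraction of the sample that is bounded away from zero, because $\mathcal U_{2\delta}$ contains the support of $b_1$. Now (A.2) and (A.5) give (iii).

*Step 5: proof of (ii).* Differentiating $\Phi(G(u,v),v)=a(u)b(v)$ shows that, at the point $(G(u,v),v)$,

$$\partial_p\Phi=w(u,v),\qquad\partial_v\Phi=a(u)b'(v)-(w\,\partial_vG)(u,v). \tag{A.6}$$

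Define

$$N_t(y)=\Phi^{[k]}(\hat F_t(y),v_t)-\frac1k\sum_{i\in t}\partial_p\Phi(p_i(y),V_i)\{I(Y_i\le y)-p_i(y)\},$$

and let $N=(k/n)\sum_t\int_{-R}^RN_t\,dy$. By (A.3), (A.6) and a shift of $y$,

$$\hat M(\theta_0)=\frac1n\sum_{i=1}^n\int w(F(y),V_i)\{I(\varepsilon_i\le y)-G(F(y),V_i)\}\,dy+N. \tag{A.7}$$

We compute the variance and the mean of $N$ given the covariates. Taylor's formula at $\bar p_t$ gives

$$\begin{aligned}
N_t-\Phi^{[k]}(\bar p_t,v_t)={}&\frac1k\sum_{i\in t}\big\{\partial_p\Phi^{[k]}(\bar p_t,v_t)-\partial_p\Phi(p_i,V_i)\big\}\{I(Y_i\le y)-p_i\}\\
&+\tilde O\big((\hat F_t-\bar p_t)^2\big).
\end{aligned}$$

The coefficients in the sum are $\tilde O(|p_i-\bar p_t|+k^{-1}+k/n+n^{-1/2})$. The conditional fourth moment of $\hat F_t-\bar p_t$ is $O(k^{-2})$. Hence the conditional variance of $N_t(y)$ is

$$\tilde O\big(k^{-1}\{\Delta_t(y)+(k/n)^2+k^{-1}\}\big).$$

The blocks are conditionally independent. By the Cauchy–Schwarz inequality in $y$ and (A.4), the conditional variance of $N$ is

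$$\tilde O\big(n^{-1}\{\bar\Delta+(k/n)^2+k^{-1}\}\big)=\tilde O_P(n^{-1-2\gamma}). \tag{A.8}$$

By Lemma A.1, the conditional mean of $N_t(y)$ is

$$\Phi(\bar p_t,v_t)+\tilde O(k^{-r}+\Delta_t)=\frac1k\sum_{i\in t}\Phi(p_i,z_i)+\tilde O\big(k^{-r}+\Delta_t+(k/n)^2\big).$$

The linear Taylor terms cancel here, because $(\bar p_t,v_t)$ is the average of the points $(p_i,z_i)$.

Now expand $\Phi(p_i,\cdot)$ at $V_i$ and use (A.2) and (A.6). With $\bar a=\int a\,d\nu$, the quantities $\bar a$, $b''$ and $\Gamma''$ are $\tilde O(1)$. Therefore

$$\begin{aligned}
\int\Phi(p_i(y),z_i)\,dy&=\bar a\{b(V_i)+b'(V_i)(z_i-V_i)\}+\Gamma'(V_i)(V_i-z_i)+\tilde O(n^{-1})\\
&=\bar a\,b(z_i)+\Gamma(V_i)-\Gamma(z_i)+\tilde O(n^{-1}).
\end{aligned}$$

By (A.3) we may sum the last expression over all $i$. We have $n^{-1}\sum b(z_i)=\tilde O(n^{-1})$ and $n^{-1}\sum\Gamma(z_i)=E\Gamma(V)+\tilde O(n^{-1})$. Together with (A.4) and (A.8), this gives

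$$N=\frac1n\sum_{i=1}^n\{\Gamma(V_i)-E\Gamma(V)\}+\tilde O_P(n^{-1/2-\gamma}).$$

Substituting in (A.7) proves (ii). $\square$

We next record a covariance formula. Let $s=s(U,V)$ be centred and square integrable, and put $B(v)=E[s\,I(V\le v)]$. We have $I(\varepsilon\le y)=I(U\le F(y))$ and $E[\Gamma_j(V)s]=-\int\Gamma_j'B$. Hence

$$E[\xi_js]=\int_0^1\!\!\int w_j(u,v)\Big\{\int_0^u(sc)(t,v)\,dt-B'(v)G(u,v)-B(v)\partial_vG(u,v)\Big\}\,\nu(du)\,dv. \tag{A.9}$$

For $s=S$, condition (A2)(ii) gives $B=0$, and the expression in braces is $\dot G$. At $\theta_0$ and $p=G(u,v)$, we have $\partial_\theta G_\theta^{-1}(p,v)=-(\dot G/c)(u,v)$. Thus

$$\partial_\theta M_j(\theta_0)=-\int_0^1\!\!\int w_j\dot G\,d\nu\,dv=-E[\xi_jS]. \tag{A.10}$$

**Lemma A.3** *Assume (A1), (A2) and (A4). There are $J_0$ and $c_1>0$ such that $\|M(\theta)\|\ge c_1\|\theta-\theta_0\|$ for all $\theta\in\Theta$ and $J\ge J_0$.*

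**Proof.** If $h^\top\partial_\theta M_j(\theta_0)=0$ for every $j$, then $h^\top S^*=0$ by (A.10), and so $h=0$. Finitely many of these gradients therefore span $\mathbb R^d$. This proves the inequality near $\theta_0$. By continuity and compactness, it remains to show that $\theta_0$ is the only common zero of all the $M_j$.

Let $\theta$ be a common zero. For $v\in\mathcal U$, let $Q_v^*$ be the quantile function of the distribution function

$$F_v^*(y)=G_\theta^{-1}\big(G(F(y),v),v\big).$$

For each test function $a$, the quantity

$$\int a(F_v^*(y))\,dy=-\int_0^1a'(u)Q_v^*(u)\,du$$

is continuous in $v$ and annihilates every $b$. It is therefore constant in $v$.

By totality and left continuity, $Q_v^*-Q_{v'}^*$ is constant on $(0,1)$ for all $v,v'\in\mathcal U$. By (1.2), $Q_v^*(1/2)=0$. Hence $F_v^*=F^*$ does not depend on $v$, and

$$G_\theta(F^*(y),v)=G(F(y),v).$$

Integrating over $v\in(0,1)$ gives $F^*=F$. Integrating up to an arbitrary $v$ and using (A4)(i) gives $\theta=\theta_0$. $\square$

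**Proof of Theorem 3.1.** First let $J=J_n\to\infty$ be deterministic and admissible. Put

$$D=\partial_\theta M(\theta_0)=-E[\xi S^\top],\qquad W=(\Sigma+\lambda_n\mathrm{Id})^{-1}.$$

Lemmas A.2(i) and A.3 give $\tilde\theta-\theta_0=\tilde O_P(n^{-\gamma})$. Consequently $\hat D=D+\tilde O_P(n^{-\gamma})$ and

$$\hat M(\tilde\theta)=\hat M(\theta_0)+\{D+\tilde O_P(n^{-\gamma})\}(\tilde\theta-\theta_0). \tag{A.11}$$

By Lemma A.2(ii), $\|\hat M(\tilde\theta)\|\le\|\hat M(\theta_0)\|=\tilde O_P(n^{-1/2})$. By Lemma A.3, $\|Dh\|\ge c_1\|h\|$ for all $h$. Hence $\tilde\theta-\theta_0=\tilde O_P(n^{-1/2})$. Both $W$ and $\hat W$ have norm at most $\log n$, so Lemma A.2(iii) gives $\hat W-W=\tilde O_P(n^{-\gamma})$.

Let $S_n^*=-D^\top W\xi$. For a component $s$ of $S$, the vector $x_n=WE[\xi s]$ minimizes

$$E(s-x^\top\xi)^2+\lambda_n\|x\|^2 .$$

Comparison with any fixed finite linear combination of the $\xi_j$ shows that $E(s-x_n^\top\xi)^2$ tends to the squared distance from $s$ to $\mathcal H$. By Pythagoras' theorem, $S_n^*\to S^*$ in $L^2$. In particular,

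$$D^\top WD=E[S_n^*S^\top]\to\mathcal I,$$

and so $\hat D^\top\hat W\hat D\to\mathcal I$ in probability. Substituting (A.11) and Lemma A.2(ii) in (2.2) yields

$$n^{1/2}(\hat\theta-\theta_0)=(D^\top WD)^{-1}n^{-1/2}\sum_{i=1}^nS_n^*(\varepsilon_i,V_i)+\tilde O_P(n^{-\gamma}).$$

Since $S_n^*-S^*$ is centred and tends to zero in $L^2$, this proves (3.2).

Now let $J$ be given by (2.3). By Chebyshev's inequality, $|\hat\pi-P(|Y|>\log n)|\le n^{-1/8}$ with probability tending to one. Also

$$P(|Y|>\log n)\le P(|\varepsilon|>\log n-L)\to0 .$$

Hence there is a deterministic sequence $j_n\to\infty$ such that, with probability tending to one, $J$ is admissible and $J\ge j_n$. The conclusions hold along every deterministic sequence of such values, and therefore uniformly over them. Since $J$ is independent of the main sample, conditioning on $J$ completes the argument.

Uniformity in $m$ follows because $m$ was allowed to vary with $n$. $\square$

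**Lemma A.4** *Let $g$ be a Borel function on $[0,1]$ with $g(0)=g(1)=0$ and $g\,d\nu=du$ on $(0,1)$. Then $g\circ F$ is a Lebesgue density of $F$.*

**Proof.** We have $g\circ F\ge0$ almost everywhere. For every Borel set $E\subset[0,1]$, the integral of $g\circ F$ over $\{t:F(t)\in E\}$ is the Lebesgue measure of $E$. The interval $(-\infty,y]$ lies between $\{F<F(y)\}$ and $\{F\le F(y)\}$, and the integral over each of these two sets is $F(y)$. $\square$

**Proof of Theorem 3.2.** Let $\mathbb W$ be the space of absolutely continuous functions on $[0,1]$ that vanish at both ends and have a square integrable derivative. Its norm is the $L^2$ norm of the derivative. For $B\in\mathbb W$, and for $H(u,v)$ with $\int\|H(\cdot,v)\|_{\mathbb W}^2\,dv<\infty$, put

$$T(H,B)=\frac{\partial_u\{cH\}+\partial_v\{cB\}}{c},$$

where $B$ is a function of $v$. By (A5)(i), $c$ and $1/c$ are bounded and Lipschitz. So $T$ is a bounded linear map into $L^2$.

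If $F$ has finite Fisher information, let $g(u)=\int_0^u(f'/f)(Q(t))\,dt$. Then $g\in\mathbb W$ and $f=g\circ F$. Otherwise let $g=0$.

*Step 1: the scores.* For small $\tau$, the submodels (3.3) satisfy (A3) with a larger $L$. Indeed, the maps $u+\tau A(u)$ and $v+\tau B(v)$ are bi-Lipschitz, $\omega^{1/2}$ is subadditive, and $\omega(z)=O(z^2)$ when the Fisher information is finite.

Take $\beta=0$ first. The submodel is obtained by giving $(U,V)$ the density

$$c_{\theta_0+\tau h}\big(u+\tau A(u),\,v+\tau B(v)\big)\{1+\tau A'(u)\}\{1+\tau B'(v)\}$$

and setting $(\varepsilon,X)=(Q(U),F_X^{-1}(V))$. By (A5)(i) and dominated convergence, these densities are differentiable in quadratic mean at $\tau=0$, with score $h^\top S+T(A,B)$. A fixed measurable map preserves this property and replaces the score by its conditional expectation (van der Vaart, 1998, Lemma 25.34).

If $\beta\ne0$, then $F$ has finite Fisher information. Let $f_\tau(y,v)$ be the density of $(\varepsilon,V)$ just constructed. The perturbation of $m$ applies to $f_\tau^{1/2}$ the shift $y\mapsto y+\tau\beta(v)$. These shifts form a strongly continuous unitary group on $L^2(dy\,dv)$. The function

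$$f_0^{1/2}(y,v)=\{c(F(y),v)f(y)\}^{1/2}$$

has a square integrable weak derivative in $y$. Hence the two derivatives in $\tau$ add, and the shift contributes the score $\beta\,\partial_y\log f_0=T(\beta g,0)$.

In all cases the score is

$$E\big[h^\top S+T(A+\beta g,B)\,\big|\,\varepsilon,V\big].$$

Let $\mathcal T$ be the closure of the set of scores with $h=0$. By boundedness of $T$, it contains these variables for all $A,B\in\mathbb W$ and $\beta\in L^2(0,1)$. We show that $\mathcal T$ is the orthogonal complement of $\mathcal H$ among the centred square integrable functions of $(\varepsilon,V)$.

*Step 2: a representation.* Let $s(U,V)$ be centred and square integrable. Put $B(v)=E[s\,I(V\le v)]$ and

$$H(u,v)=\frac1{c(u,v)}\int_0^u\{sc-\partial_v(cB)\}(t,v)\,dt .$$

Then $B\in\mathbb W$. Since $\int_0^1c\,du=1$ and $\int_0^1\partial_vc\,du=0$, we have $H(1,v)=0$ for almost every $v$. By (A5)(i), $\int\|H(\cdot,v)\|_{\mathbb W}^2\,dv<\infty$. Thus $s=T(H,B)$. Conversely, applying this construction to $T(H,B)$ returns $(H,B)$. Formula (A.9) becomes

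$$E[\xi_j\,T(H,B)]=\int_0^1b_j(v)\int a_j'(u)H(u,v)\,\nu(du)\,dv. \tag{A.12}$$

For $H=A(u)$ this is zero, because $\int b_j=0$. For $H=\beta(v)g(u)$ with $g\neq0$ it is zero too, because

$$\int a_j'g\,d\nu=\int a_j'(F(y))f(y)\,dy=0 .$$

Since $\xi_j$ is a function of $(\varepsilon,V)$, it follows that $\mathcal T\perp\mathcal H$.

*Step 3: the converse.* Let $s=T(H,B)$ be a function of $(\varepsilon,V)$ that is orthogonal to $\mathcal H$. Put $A=\int_0^1H(\cdot,v)\,dv\in\mathbb W$ and $H^\circ=H-A$.

By (A.12) and totality, $\int a'H^\circ(\cdot,v)\,d\nu$ is almost everywhere constant in $v$, for each test function $a$. Its integral over $v$ is zero, so it vanishes. There are countably many $a$, so totality applies again. For almost every $v$, it gives a number $\beta(v)$ such that

$$H^\circ(u,v)\,\nu(du)=\beta(v)\,du \tag{A.13}$$

on $\mathcal U$. By (A5)(ii), this holds on all of $(0,1)$. Integration against a fixed test density shows that $\beta$ is measurable. There are two cases.

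Suppose that $\beta=0$ almost everywhere. For almost every $v$, we have $H^\circ(F(y),v)=0$ for almost every $y$, and hence for all $y$ by right continuity. Therefore

$$E\big[T(H^\circ,0)\,I(\varepsilon\le y)\,\big|\,V=v\big]=(cH^\circ)(F(y),v)=0 .$$

So $E[T(H^\circ,0)|\varepsilon,V]=0$, and $s=E[T(A,B)|\varepsilon,V]\in\mathcal T$.

Otherwise, choose $v_0$ such that (A.13) holds, $\beta(v_0)\ne0$, and $g_0=H^\circ(\cdot,v_0)/\beta(v_0)$ belongs to $\mathbb W$. By Lemma A.4, $F$ has density $f=g_0\circ F$. This function is absolutely continuous, because $g_0$ is absolutely continuous and $F$ is monotone and absolutely continuous. Moreover,

$$\int f'^2/f=\int_0^1g_0'^2<\infty .$$

Thus $F$ has finite Fisher information and $g_0=g$. Lebesgue measure is absolutely continuous with respect to $\nu$, so (A.13) and continuity give $H^\circ(u,v)=\beta(v)g(u)$. Taking norms in $\mathbb W$ shows that $\beta\in L^2(0,1)$. Hence $s=T(A+\beta g,B)\in\mathcal T$.

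*Step 4: conclusion.* The efficient score is the projection of $E[S|\varepsilon,V]$ on $\mathcal T^\perp=\mathcal H$. This projection is $S^*$.

The scores form a linear space. When $\mathcal I$ is nonsingular, the efficient influence function is therefore $\mathcal I^{-1}S^*$, and every regular limit law is a convolution with $N(0,\mathcal I^{-1})$. An estimator with expansion (3.2) is regular and attains this bound. These are Lemma 25.25, Theorem 25.20 and Lemma 25.23 of van der Vaart (1998).

If $F$ does not have finite Fisher information, the submodels change $m$ only by a constant. This proves the last assertion. $\square$

**Proof of Theorem 3.3.** Here $V=X$, and the nuisance scores are $A'(U)+B'(V)-\beta(V)\varepsilon$. By (A5), $E[S|U]=E[S|V]=0$. Theorem 3.2 then gives

$$S^*(e,x)=S(F(e),x)-e\,E[S\varepsilon|V=x].$$

Put $\psi=h^\top\mathcal I^{-1}S^*$ and $\bar\psi(z,x)=E\psi(\varepsilon+z,x)$. Differentiating the normal density gives

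$$\bar\psi(0,x)=\partial_z\bar\psi(0,x)=0,\qquad\partial_z^2\bar\psi(0,x)=h^\top\mathcal I^{-1}E[S\varepsilon^2|V=x].$$

Since $S$ is bounded and continuous on $\mathcal U^2$, the function $\partial_z^2\bar\psi$ is continuous on $\mathbb R\times\mathcal U$. We can therefore choose $h$, a compact interval $\mathcal K\subset\mathcal U$ of positive length, and constants $c_2>0$ and $0<\eta\le1/2$ such that

$$\bar\psi(z,x)\ge c_2z^2\qquad(|z|\le\eta,\ x\in\mathcal K). \tag{A.14}$$

Let $\phi(x)=\max\{0,\min(x,1-x)\}$, and draw at random

$$m(x)=\sum_l\zeta_l\,\phi(nx-l).$$

The sum is over the cells $[l/n,(l+1)/n]$ contained in $\mathcal K$. The $\zeta_l$ are independent. They equal $\pm\eta_n$ with probability $q_n/2$ each, and are zero otherwise.

For $\mathcal M_\infty(1/4)$, take $(\eta_n,q_n)=(\eta n^{-1/4},1)$. Then

$$|m(x)-m(x')|\le\eta_n\min(1,n|x-x'|)\le|x-x'|^{1/4}.$$

For $\mathcal M_1(1/2)$, take $(\eta_n,q_n)=(\eta,n^{-1/2})$. With probability tending to one, at most $2n^{1/2}$ coefficients are nonzero. In that event,

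$$\int_0^{1-t}|m(x+t)-m(x)|\,dx\le2n^{1/2}\eta\min(1/n,t)\le t^{1/2}.$$

In both cases $P(m\in\mathcal M)\to1$ and $q_n\eta_n^2=\eta^2n^{-1/2}$. Moreover, $n^{1/2}\int m^2$ converges in probability to a positive constant.

Let $\Lambda_n$ be the likelihood ratio of the resulting mixture with respect to the law $P_0$ of the sample under $m=0$. Let $n_l$ be the number of covariates in cell $l$, and put $s_l=\sum_i\phi^2(nX_i-l)\le n_l$. With $\zeta_l'$ an independent copy of $\zeta_l$, a Gaussian integration gives

$$\begin{aligned}
E_0[\Lambda_n^2|X_1,\dots,X_n]&=\prod_lE_{\zeta,\zeta'}\,e^{\zeta_l\zeta_l's_l}=\prod_l\big[1+q_n^2\{\cosh(\eta_n^2s_l)-1\}\big]\\
&\le\exp\Big(\frac1n\sum_le^{n_l}\Big).
\end{aligned}$$

The last expression is $O_P(1)$, because $Ee^{n_l}\le e^{e-1}$. The covariates have the same law under both measures. By the conditional Cauchy–Schwarz inequality, the mixture is thus contiguous to $P_0$.

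The expansion of $T_n$ at $m=0$ therefore remains valid under the mixture:

$$\begin{aligned}
n^{1/2}h^\top(T_n-\theta_0)&=n^{-1/2}\sum_i\psi(\varepsilon_i+m(X_i),X_i)+o_P(1)\\
&=n^{-1/2}\sum_i\psi(\varepsilon_i,X_i)+n^{1/2}\int_0^1\bar\psi(m(x),x)\,dx+o_P(1).
\end{aligned}$$

To justify the second line, note that, given $m$, the variance of the difference of the two sums is at most

$$\int_0^1E_\varepsilon\{\psi(\varepsilon+m(x),x)-\psi(\varepsilon,x)\}^2\,dx .$$

The integrand is bounded, and $m(x)\to0$ in probability for each $x$. So this bound tends to zero in mean by dominated convergence.

The first term in the second line has a centred normal limit. By (A.14), the second term exceeds a positive constant with probability tending to one. Hence $\liminf P(h^\top(T_n-\theta_0)>0)>1/2$ under the mixture. Since $P(m\in\mathcal M)\to1$, the same inequality holds along some deterministic sequence $m_n\in\mathcal M$. $\square$

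**Proof of Proposition 3.1.** Suppose that $h^\top S^*=0$, and put $H=h^\top\dot G/c$. This function is continuous on $\mathcal U^2$. By (1.2), (A2)(ii) and the assumption on $c$, we have $H(u,v)\to0$ as $u\to1/2$.

By (A.10) and totality, for all $v,v'\in\mathcal U$ there is a constant $\beta$ such that

$$\{H(u,v)-H(u,v')\}\,\nu(du)=\beta\,du\qquad\text{on }\mathcal U .$$

Suppose $\beta\ne0$. Let $g=\{H(\cdot,v)-H(\cdot,v')\}/\beta$ on $\mathcal U$ and $g=0$ elsewhere. By Lemma A.4, $g\circ F$ is a density of $F$. Then $F$ is continuous and $F(0)=1/2$, so this density is continuous at $0$ and vanishes there. This contradicts (a).

Hence $\beta=0$ for all $v,v'$. For $u$ in $\mathcal U\cap\operatorname{supp}\nu$, the value $H(u,v)=H(u)$ is therefore free of $v$, and

$$\int_0^1H(u)c(u,v)\,dv=\int_0^1h^\top\dot G(u,v)\,dv=E[h^\top S\,I(U\le u)]=0 .$$

Thus $H(u)=0$, and (b) gives $h=0$.

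Finally, if $F$ is continuous, then $\nu$ has full support. By continuity and (A2)(ii), condition (b) then says that $h^\top S=0$ almost surely only for $h=0$. $\square$
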